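# Stubborn learning and Walrasian equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stubborn learning is extended to any number of players with multidimensional strategies. A player steps toward a target and draws a new one as soon as her utility fails to rise. The players share a clock and a step size, and each observes only the sign of her own utility change. We study exchange economies in which the only possible act is a gift, so that giving nothing is dominant. Preferences are smooth, increasing and strictly convex, and individually rational allocations are interior. Under a version of the rule in which a lastingly successful target is adopted outright, the fraction of time spent near the Walrasian allocations almost surely tends to one. This holds for any number of traders and goods, with no substitutability assumption. A second version, with small steps and rare experiments, approaches the individually rational weak Pareto set in every smooth, pseudo-concave, interdependent game. It approaches the Walrasian allocations when there are two traders or utilities are quasi-linear.

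## 1 Introduction

This paper concerns the reinforcement rule that Laslier and Walliser (2015) call *stubborn learning*. A player shifts her action slightly, repeats the shift if her utility has risen, and reverses it otherwise. Huck, Normann and Oechssler (2004) showed that this behavior leads Cournot duopolists to collude. In 2×2 games, Laslier and Walliser found that, away from the borders, it is governed by joint gains rather than best replies. They left aside strategies of more than one dimension, for which the rule has to be redefined. We ask whether the tendency to efficiency survives in that setting, and how the gains are then divided.

The extension rests on three principles:

- the player has a target strategy and takes a small step toward it in each period;
- she observes only whether her utility has risen;
- she keeps the target if it has, and otherwise draws a new one at random.

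We complete these principles in two ways. Under the *gradual* rule, a dissatisfied player occasionally experiments for one period. Under the *bold* rule, the steps tremble a little, and a player whose target has succeeded for a whole round jumps to it.

The main application is an exchange economy with no market. In each period every trader receives her endowment and decides what to give to each of the others. She sees no prices, makes no offers and need not know her own utility function. The game is a many-player Prisoner's Dilemma whose only Nash equilibrium is autarky.

The results are the following.

*The bold rule leads to Walrasian equilibrium* (Theorem 3). Let preferences be smooth, increasing and strictly convex, and let individually rational allocations be interior. With one schedule of parameters for all such economies, almost surely only $O(\sqrt k)$ of the first $k$ rounds start outside any given neighborhood of the Walrasian set. With a small constant tremble, the system eventually stays in a prescribed neighborhood forever. Gross substitutability, uniqueness and regularity of equilibrium are not needed.

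*The gradual rule leads to individually rational, weakly efficient outcomes* in every smooth interdependent game with pseudo-concave payoffs (Theorem 1). In the economies just described, it leads to the Walrasian set if there are two traders, or if supporting prices do not depend on distribution (Theorem 2).

The competitive division appears for a simple reason. At an interior efficient allocation, all traders value goods at the same marginal rates. A trader who gives more value than she receives gains by scaling down her gifts, even if everybody else does the same. Once she tries this, her run of successes does not end. So the system can rest only where every budget balances, although nobody computes a budget.

Scarf (1960) showed that tâtonnement may fail, and the process of Smale (1976) uses the derivatives of aggregate excess demand. Decentralized random processes are known to reach the Pareto set (Hurwicz, Radner and Reiter 1975) or, under conditions, the core (Green 1974). Proportional response reaches competitive equilibrium under gross substitutability, using money and marginal utilities (Cheung, Cole and Tao 2025). The closest work is Crockett, Spear and Sunder (2008). Their traders search at random for improving trades, learn whether they are subsidizing others at the resulting optimum, and may veto it. The same subsidy drives our process, but here it is never observed, and there are no agreed trades and no veto.

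Among rules that use only a player's own payoffs, those of Arieli and Babichenko (2012) and Marden, Young and Pao (2014) select efficient outcomes of finite games from numerical payoffs. We know of no earlier rule that selects Walrasian allocations in this generality from the sign of utility changes alone. Several devices are borrowed. Continuing or redrawing a direction is the run-and-tumble behavior of bacteria (Berg and Brown 1972). Testing in rounds, combined with random search, is used by Foster and Young (2006). The spread of dissatisfaction through interdependence comes from Young (2009).

The results have limits. They concern the two extensions, neither of which coincides with the original rule in one dimension. The proofs use the common clock, equal step sizes and exact utility comparisons; the original rule is known to be sensitive to payoff noise (Izquierdo and Izquierdo 2015). The bold rule finds equilibrium by random search, and we make no claim that it does so quickly.

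Section 2 defines the rules. Section 3 studies one round of the gradual rule. Section 4 treats pseudo-concave games and Section 5 treats exchange economies.

## 2 The learning rule

### 2.1 Framework

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a compact convex strategy set $X_i$ in a Euclidean space. The distance on $X=\prod_iX_i$ is the largest of the distances on the factors. Each payoff $u_i$ is $C^2$ on a neighborhood of $X$.

Player $i$ draws from a distribution $\mu_i$ on $X_i$ whose density, on the affine hull of $X_i$, is bounded away from zero on $X_i$. The uniform distribution will do. By convexity there are $c,d>0$ such that

$$\mu_i\{v_i:|v_i-y_i|\le r\}\ge c\,r^d\qquad(y_i\in X_i,\ 0<r\le1).\tag{1}$$

The letters $c,C,D$ denote positive constants that may change from line to line. They never depend on the round or on the current state.

### 2.2 Informal definition

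Time is divided into rounds of growing length. A player starts each round with a fresh target. In each period she covers a small fraction of the distance to her target. She *wins* if her utility rises and *loses* otherwise. After a loss she draws another target.

This leaves open what happens during a long run of wins. Under the gradual rule the run goes on until the round ends or it is interrupted. A player who has recently lost occasionally plays a random strategy for one period, which may interrupt the runs of the others. Under the bold rule nobody experiments, but each step is aimed imprecisely. A player who has won throughout the round then moves all the way to her target.

### 2.3 Formal definition

Round $k=1,2,\dots$ has periods $t=0,\dots,T_k$ and starts from a position $x(0)=x^k$. The initial position $x^1$ is arbitrary. The parameters are a step size $\varepsilon_k$, a tremble $\eta_k$ and an experimentation probability $q_k$.

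For each player $i$ and each $t\ge1$, let $Y_i(t)$ and $V_i(t)$ have law $\mu_i$. Let $B_i(t)$ equal 1 with probability $q_k$ and 0 otherwise. All these draws are independent, within and across rounds.

In period 0, player $i$ plays $x_i(0)$ and neither wins nor loses. In period $t\ge1$:

- Her *target* $y_i(t)$ is $y_i(t-1)$ if she won at $t-1$, and $Y_i(t)$ otherwise.
- Her *aim* and her new *position* are
$$v_i(t)=(1-\eta_k)y_i(t)+\eta_kV_i(t),\qquad x_i(t)=x_i(t-1)+\varepsilon_k[v_i(t)-x_i(t-1)].$$
- If $B_i(t)=1$ and she lost at $t-1$ or $t-2$, she *experiments* by playing $V_i(t)$. Otherwise she plays $x_i(t)$.
- She wins if her realized payoff is strictly higher than at $t-1$, and loses otherwise.

**Gradual rule.** The parameters are
$$T_k=\lceil k^{1/4}\rceil,\qquad \varepsilon_k=1/k,\qquad q_k=1/\ln^2(k+2),\qquad\eta_k=0,$$
and $x^{k+1}=x(T_k)$.

**Bold rule.** The parameters are
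$$T_k=k,\qquad\varepsilon_k=k^{-3},\qquad q_k=0.$$
The tremble is either *constant*, $\eta_k=\eta\in(0,1)$, or *vanishing*, $\eta_k=1/\ln(k+2)$. A player who has won in all periods $1,\dots,T_k$ *jumps*: $x_i^{k+1}=Y_i(1)$. For the others, $x_i^{k+1}=x_i(T_k)$.

Neither rule is affected by increasing transformations of the utilities. Apart from experiments, whose probability vanishes, play in round $k$ is within $O(\varepsilon_kT_k)$ of $x^k$. It is therefore enough to study the sequence $(x^k)$.

### 2.4 Payoff variations

Put $R_i(x,v)=\nabla u_i(x)\cdot(v-x)$, where the gradient is taken with respect to the whole profile. Uniformly over the periods of round $k$,

$$u_i(x(t))-u_i(x(t-1))=\varepsilon_k\big[R_i(x^k,v(t))+O(\varepsilon_kT_k)\big].\tag{2}$$

Define the continuous functions

$$m(x)=\max_{y\in X}\min_{i}R_i(x,y)\ \ge0,\qquad s_i(x)=\max_{y_i}\min_{y_{-i}}R_i(x,y).$$

If $m(x)>0$, some targets make everybody win. If $s_i(x)>0$, player $i$ has a target that wins whatever the aims of the others. These are the counterparts of the motions that Laslier and Walliser call *in concert* and *crabwise*. Call $x$ **balanced** if neither is available, that is, if $m(x)=0$ and $s_i(x)\le0$ for all $i$.

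## 3 System evolution

This section concerns the gradual rule. Write
$$\Delta_i^k=E[u_i(x^{k+1})-u_i(x^k)\mid x^k].$$
In the proofs we omit the index $k$ of the parameters.

### 3.1 Evolution in concert

The game is *interdependent* if, for every $x$ and every nonempty proper subset $S$ of $N$, there are $j\in S$, $i\notin S$ and $v_j\in X_j$ with $u_i(v_j,x_{-j})\ne u_i(x)$.

**Proposition 1.** *Let the game be interdependent and let $\theta>0$. For all large $k$, $m(x^k)\ge\theta$ implies $\Delta_i^k\ge1/k$ for every $i$.*

**Proof.** Choose $y^*$ with $R_i(x^k,y^*)\ge\theta$ for all $i$. Call a target of $i$ *good* if it lies in a small ball around $y_i^*$. By (2), the radius can be chosen independently of $x^k$ so that, for large $k$, every $u_i(x(t))$ rises by at least $\theta\varepsilon/2$ when all targets are good.

With probability at least $c$, all the first targets are good. Then nobody ever loses or experiments, and each player gains at least $\theta\varepsilon T/2$. It remains to bound the decreases.

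Draw an arc $j\to i$ if some deviation of $j$ from $x^k$ changes $u_i$ by at least $3\beta$. By interdependence and compactness, one $\beta>0$ makes this graph strongly connected for every $x^k$. By (1) and uniform continuity, a draw from $\mu_j$ then changes $u_i$ by at least $2\beta$ with probability at least $c$.

Put $H=2n^2+3$ and suppose that $j_0$ loses at $t$. We claim that, given the past, nobody loses after $t+H$ with probability at least $cq^{n^2}$. We may assume $t+H\le T$. Take a walk $j_0\to j_1\to\dots\to j_\nu$ through all the players, with $\nu\le n^2$. Require the following in periods $t+1,\dots,t+H$:

- all the draws $Y_i$ are good;
- the only draws $B$ equal to 1 are $B_{j_{a-1}}(t+2a)$, for $a=1,\dots,\nu$;
- the deviation $V_{j_{a-1}}(t+2a)$ changes the payoff of $j_a$ at $x^k$ by at least $2\beta$.

This event has probability at least $cq^{n^2}$. On it, $j_0$ experiments at $t+2$. Suppose that $j_{a-1}$ experiments at $t+2a$. For large $k$, the payoff of $j_a$ in that period lies strictly above, or strictly below, her payoffs in both adjacent periods. So $j_a$ loses at $t+2a$ or $t+2a+1$. If $a<\nu$, she experiments in turn at $t+2a+2$.

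Thus everybody loses at least once between $t$ and $t+2\nu+1$, and all targets are good at $t+2\nu+2$. Everybody wins in that period and the next. No further experiment is then possible, and everybody keeps winning. This proves the claim.

Apply the claim at the first loss, then at the first loss more than $H$ periods later, and so on. The expected number of periods containing a loss is at most $Cq^{-n^2}$.

If $u_i(x(t))<u_i(x(t-1))$, then either $i$ loses at $t$ or somebody experiments at $t-1$ or $t$. In both cases a loss occurred between $t-3$ and $t$. Each decrease is at most $C\varepsilon$, so
$$\Delta_i^k\ge\varepsilon\,(cT-Cq^{-n^2}).$$
The bracket tends to infinity. **QED**

### 3.2 Crabwise evolution

**Proposition 2.** *Let $\theta>0$. For all large $k$, $s_i(x^k)\ge\theta$ implies $\Delta_i^k\ge1/k$.*

**Proof.** By (1) and (2), player $i$ has a set of *safe* targets of probability at least some $c_0>0$. While she holds one, $u_i(x(t))$ rises by at least $\theta\varepsilon/2$ per period, whatever the others do.

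Divide the round into her *spells*. A spell starts when she takes a new target and ends with her next loss or with the round. Put $h=\lfloor1/(2nq)\rfloor$. A spell is *long* if its target is safe and it has at least $h-1$ periods. Let $J$ be the number of spells and $J'$ the number of long spells.

*Long spells are frequent.* Let $F_t$ be the event that $Y_i(t)$ and $Y_i(t+1)$ are safe and that all draws $B$ vanish in periods $t,\dots,t+h-1$. It is independent of the history before $t$ and has probability at least $c_0^2/2$.

Suppose a spell starts at $t$ and $F_t$ occurs. Player $i$ may lose at $t$, because of an experiment at $t-1$, but she wins from $t+1$ to $\min(t+h-1,T)$. So a spell starting at $t$ or $t+1$ is long or is the last one. Each spell is obtained in this way at most twice, whence
$$\tfrac12c_0^2\,E J\le2(EJ'+1).$$
Since $T\ge h$ for large $k$, the event $F_1$ gives $EJ'\ge c_0^2/2$. Hence $EJ\le C\,EJ'$.

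*Other spells cost little.* Put $\ell=\lceil\ln k\rceil$. Let $F^*$ be the event that experiments occur in $\ell$ consecutive periods. For large $k$ its probability is at most $T(nq)^\ell\le T/k$.

Suppose $F^*$ does not occur, and consider a spell $t_0+1,\dots,t_1$ with more than $2\ell$ periods. The realized payoff of $i$ increases from $t_0$ to $t_1-1$. There are periods $t'\in[t_0,t_0+\ell-1]$ and $t''\in[t_1-\ell,t_1-1]$ without experiments, so $u_i(x(t''))>u_i(x(t'))$. At most $2\ell$ steps of the spell lie outside this stretch. Thus any spell, whatever its length, lowers $u_i(x(\cdot))$ by at most $C\ell\varepsilon$.

On $F^*$, the decreases total at most $CT\varepsilon$. Altogether,
$$\Delta_i^k\ge\varepsilon\Big[\big(\tfrac12\theta(h-1)-C\ell\big)EJ'-CT^2/k\Big].$$
The bracket tends to infinity, because $h/\ell\to\infty$ and $T^2/k\to0$. **QED**

## 4 Pseudo-concave games

### 4.1 Potential attractors

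The game is *pseudo-concave* if, for all $i$ and all profiles $x,y$,

$$u_i(y)>u_i(x)\ \Longrightarrow\ R_i(x,y)>0.\tag{3}$$

This holds when each payoff is concave in the whole profile. Call a profile *efficient* if no profile is strictly better for everybody. Under (3), $x$ is efficient if and only if $m(x)=0$.

Call a profile *individually rational* if each player obtains at least $\max_{y_i}\min_{y_{-i}}u_i(y)$. If $i$ obtains less, then (3), applied to her maxmin strategy, gives $s_i(x)>0$. Balanced profiles are thus efficient and individually rational.

Balance also restricts the division of the gains. With two players, consider an interior efficient profile at which neither gradient vanishes. The gradients point in opposite directions, so $s_2$ is a negative multiple of $s_1$. Balance then means $s_1=s_2=0$: each player can raise her payoff exactly as fast as the other can lower it.

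### 4.2 Properties of the trajectories

Under the gradual rule, the martingale differences $u_i(x^{k+1})-u_i(x^k)-\Delta_i^k$ are $O(k^{-3/4})$. Their squares are summable, so their series converges almost surely. Let $w_i^k$ be $u_i(x^k)$ plus the tail of this series from index $k$ on. Then, almost surely,

$$w_i^k-u_i(x^k)\to0,\qquad w_i^{k+1}-w_i^k=\Delta_i^k\to0.\tag{4}$$

**Lemma 1.** *Let $(a_k)$ be a real sequence whose increments tend to zero, and let $\theta>0$. Suppose that, for all large $k$, $|a_k-a|\le\theta$ implies $a_{k+1}\ge a_k+1/k$. Then $a$ is not a cluster point of $(a_k)$.*

**Proof.** Consider indices so large that the hypothesis holds and the increments are smaller than $\theta/2$ in absolute value. If the sequence visits $[a-\theta,a+\theta]$, it rises until it exceeds $a+\theta$. Any later decrease starts above $a+\theta$, so the sequence stays above $a+\theta/2$. **QED**

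### 4.3 Convergence results

**Theorem 1.** *Let the players of an interdependent pseudo-concave game use the gradual rule. Almost surely:*

*(i) Every cluster point of $(x^k)$ is efficient and individually rational.*

*(ii) For every cluster point $x$ and every $i$, there is a cluster point $x'$ with $u_i(x')=u_i(x)$ and $s_i(x')\le0$. In particular, if $(x^k)$ converges, its limit is balanced.*

*(iii) If $n=2$ and both payoffs are strictly quasi-concave on $X$, every cluster point is balanced.*

**Proof.** Fix a trajectory satisfying (4).

*Efficiency.* For a payoff vector $w$, put $G(w)=\max_y\min_i[u_i(y)-w_i]$. This function is Lipschitz. Moreover $G(u(x))\ge0$, with equality exactly when $x$ is efficient.

Suppose $G(u(x))=a>0$ at a cluster point. By (3), $m$ has a positive lower bound on the compact set $\{G\circ u\ge a/4\}$. For large $k$, the inequality $|G(w^k)-a|\le a/2$ places $x^k$ in this set. By Proposition 1, every coordinate of $w^k$ then rises by at least $1/k$, so $G(w^{k+1})\le G(w^k)-1/k$. Lemma 1, applied to $-G(w^k)$, gives a contradiction.

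*Statement (ii).* Put $a=u_i(x)$ and suppose that $s_i>0$ at every cluster point where $u_i=a$. By compactness there is $\theta>0$ such that, for large $k$, $|w_i^k-a|\le\theta$ implies $s_i(x^k)\ge\theta$. By Proposition 2 and Lemma 1, $a$ is not a cluster point of $(w_i^k)$. This contradicts (4).

Individual rationality follows, since $s_i(x')\le0$ implies that $u_i(x')$ is at least the maxmin payoff.

*Statement (iii).* The profiles $x$ and $x'$ of (ii) are efficient and give $i$ the same payoff. With two players, one of them weakly dominates the other. If they were distinct, their midpoint would be strictly better for both players than the dominated one. So $x'=x$ and $s_i(x)\le0$. **QED**

## 5 Exchange economies

### 5.1 Potential attractors

There are $L\ge2$ goods. In each period trader $i$ receives an endowment $e_i$, of which she must keep a subsistence bundle $b_i$, with $0\le b_i\ll e_i$. An *allocation* is a family of bundles $z_i\ge b_i$ with $\sum z_i=\sum e_i$. We assume:

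**(E1)** The utility $U_i$ is $C^2$ and strictly quasi-concave, with $\nabla U_i\gg0$, on an open convex set containing $\{z_i\ge b_i\}$.

**(E2)** Every allocation with $U_i(z_i)\ge U_i(e_i)$ for all $i$ satisfies $z_i\gg b_i$ for all $i$.

For the usual smooth preferences on the open orthant, whose upper contour sets are closed in $\mathbb R^L$, (E2) holds as soon as the $b_i\gg0$ are small enough.

A strategy of $i$ is a list of gifts $x_{ij}\in\mathbb R_+^L$, $j\ne i$, with $\sum_jx_{ij}\le e_i-b_i$. Her bundle and her payoff are
$$z_i(x)=e_i-\sum_jx_{ij}+\sum_jx_{ji},\qquad u_i(x)=U_i(z_i(x)).$$
A profile is *internal* to $S\subseteq N$ if all its gifts pass between members of $S$. Every allocation is produced by a profile internal to $\{i:z_i\ne e_i\}$: for each good, net sellers give to net buyers.

The game is interdependent. It satisfies (3), because a quasi-concave function with nonvanishing gradient on an open convex set is pseudo-concave. The maxmin payoff of $i$ is $U_i(e_i)$. With $\pi_i(x)=\nabla U_i(z_i(x))$,

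$$R_i(x,y)=\pi_i(x)\cdot[z_i(y)-z_i(x)],\qquad s_i(x)=R_i(x,0)=\pi_i(x)\cdot[e_i-z_i(x)].\tag{5}$$

So $s_i$ is the net value that $i$ gives away, measured by her own marginal utilities. Both $s_i$ and $m$ depend on $x$ only through the allocation.

An allocation is *Walrasian* if, for some price vector $p$, each $z_i$ maximizes $U_i$ on $\{z_i'\ge b_i:p\cdot z_i'\le p\cdot e_i\}$. Let $\mathcal E$ be the set of profiles with a Walrasian allocation. It is nonempty, since equilibrium exists for continuous, convex, increasing preferences and endowments interior to the consumption sets (Arrow and Debreu 1954).

**Lemma 2.** *If $x$ is efficient and $u_i(x')\ge u_i(x)$ for all $i$, then $z(x')=z(x)$.*

**Proof.** Suppose the two bundles of $i$ differ. The midpoint allocation is at least as good as $z(x)$ for everybody, and strictly better for $i$. In it, $i$ holds some good above the subsistence level. By giving a little of that good to each other trader, she makes everybody better off than at $x$. **QED**

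**Lemma 3.** *Suppose that $s_j(x)\le0$ for all $j\in N$, and that $x_j=0$ outside a nonempty set $S$. Then one of the following holds:*

*(a) Some profile $y$ internal to $S$ has $R_j(x,y)>0$ for all $j\in S$.*

*(b) The profile $x$ is internal to $S$, the vectors $\pi_j(x)$, $j\in S$, are proportional, and $s_j(x)=0$ on $S$.*

**Proof.** The profile $x$ is individually rational, so $z_j(x)\gg b_j$ by (E2). Suppose (a) fails. By separation there are weights $\lambda_j\ge0$, $j\in S$, not all zero, with
$$\sum_{j\in S}\lambda_j\pi_j(x)\cdot[z_j'-z_j(x)]\le0$$
whenever $z_j'\ge b_j$ and $\sum_Sz_j'=\sum_Se_j$.

Let $g=\sum_S[e_j-z_j(x)]\ge0$ be the total gift to outsiders. Returning $g$ to a member with positive weight shows that $g=0$, so $x$ is internal to $S$. Small transfers between members, in both directions, then show that all the $\lambda_j\pi_j(x)$ equal one vector $p$. This vector is nonzero, so all weights are positive. Finally $\sum_S\lambda_js_j(x)=p\cdot g=0$, which forces $s_j(x)=0$ on $S$. **QED**

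The next statement is the familiar description of equilibria as optima without transfers (Negishi 1960).

**Proposition 3.** *A profile is balanced if and only if it belongs to $\mathcal E$. In particular, $\mathcal E$ is compact.*

**Proof.** If $x$ is balanced, case (b) of Lemma 3 holds with $S=N$. All budgets then balance at a common supporting price, and pseudo-concavity gives utility maximization.

Conversely, a Walrasian allocation is individually rational, hence interior. So $\lambda_i\pi_i(x)=p$ for positive weights $\lambda_i$. The budget equalities give $s_i(x)=0$. Also $\sum_i\lambda_iR_i(x,y)=0$ for all $y$, so $m(x)=0$. **QED**

### 5.2 State transitions

We now describe the jumps of the bold rule. A *move* from $x$ is a nonempty coalition $W$ together with a profile of targets $y$ such that

- **(M1)** $R_i(x,(y_W,v_{-W}))>0$ for all $i\in W$ and all $v_{-W}$;
- **(M2)** $R_j(x,y)<0$ for all $j\notin W$.

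The move *leads to* $(y_W,x_{-W})$. Condition (M1), a first-order form of blocking in the sense of Aumann (1961), makes the members win throughout the round. Condition (M2) makes the others lose in the first period. Both conditions are open in $(x,y)$.

**Lemma 4.** *Let $y$ be internal to a nonempty set $W$. Suppose $R_i(x,y)>0$ for $i\in W$ and $s_j(x)\le0$ for $j\notin W$. Then a move of $W$ leads from $x$ to $(y_W,x_{-W})$.*

**Proof.** Gifts from outsiders can only raise $R_i$, so (M1) holds. Replace the target of each outsider $j$ by the gift of $e_j-b_j$ to one member of $W$. Her bundle at the target profile is then $b_j$. Her current bundle is at least $b_j$, and differs from $b_j$ because $s_j(x)\le0$. Hence (M2) holds. **QED**

The central fact is that equilibrium can be reached from everywhere. Unless the economy meets an equilibrium on the way, trade can unravel completely, and from autarky a single move suffices.

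**Proposition 4.** *From every $x\notin\mathcal E$, a finite chain of moves leads to $\mathcal E$. The chain can be chosen so that one of its moves is made by $N$.*

**Proof.** Call a profile *$S$-excessive* if it is internal to $S$, every member of $S$ gives something to every other member, and some $s_j$ is positive. We use two kinds of moves.

*Withdrawal.* Suppose $W=\{j:s_j(x)>0\}$ is nonempty. By (5) and Lemma 4 with $y=0$, its members can cancel all their gifts. A trader who gives nothing has $s_j\le0$, so a withdrawal strictly reduces the set of givers.

*Overshooting.* Suppose that the hypotheses of Lemma 3 hold and that case (a) occurs. Then $S$ can move to an $S$-excessive profile, as follows.

Take $y$ from (a). Since
$$R_j(x,y)=s_j(x)+\pi_j(x)\cdot[z_j(y)-e_j]$$
and $s_j(x)\le0$, the last term is positive on $S$. Multiply all the net trades $z_j(y)-e_j$ by the largest factor compatible with subsistence. This factor is at least 1. It is finite because the net trades sum to zero and are not all zero.

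The $R_j$, $j\in S$, remain positive. The new allocation touches a subsistence level, so by (E2) somebody is strictly worse off than with her endowment. Produce this allocation by gifts internal to $S$, and perturb them slightly so that every member gives to every other. The strict inequalities persist. By (3), the trader who is worse off has $s_j>0$ at the new profile. Lemma 4 provides the move.

We now build the chain.

*Step 1: reaching an inefficient profile.* If $x$ is inefficient, there is nothing to do. Otherwise Proposition 3 gives a trader $j$ with $s_j(x)>0$. Since (M1) and (M2) are open, the withdrawal can be modified so that $j$ gives any small bundle to a fixed trader $i\ne j$.

Choose a small gift of good 1 and a small gift of good 2 that bring $i$ to the same utility. The two resulting profiles have different allocations and give the same payoff to everybody except possibly $j$. So one weakly dominates the other, and by Lemma 2 the dominated one is inefficient.

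*Step 2: a move of all traders.* At an inefficient profile $m>0$, so $N$ can move. By openness it can move to a profile in which everybody gives to everybody. If this profile lies in $\mathcal E$, stop. If some $s_j$ is positive there, it is $N$-excessive. Otherwise $m>0$ there by Proposition 3, and overshooting leads to an $N$-excessive profile.

*Step 3: unraveling.* From an $S$-excessive profile, make withdrawals until all $s_j\le0$. At least one withdrawal occurs, so the set $S'$ of remaining givers is a proper subset of $S$.

If $S'$ is nonempty, its members still give to the members of $S\setminus S'$. The profile is therefore not internal to $S'$, and case (b) of Lemma 3 is excluded. So case (a) holds, and overshooting leads to an $S'$-excessive profile. Repeating this step, we arrive at $S'=\emptyset$, which is the profile $0$.

*Step 4: leaving autarky.* Let $z^*$ be a Walrasian allocation and $W=\{i:z_i^*\ne e_i\}$. If $W$ is empty, then $0\in\mathcal E$. Otherwise produce $z^*$ by a profile $x^*$ internal to $W$. Demand is unique by strict quasi-concavity, so $U_i(z_i^*)>U_i(e_i)$ on $W$. Hence $R_i(0,x^*)>0$ on $W$, by (3). Since all $s_j(0)=0$, Lemma 4 gives a move to $x^*$. **QED**

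### 5.3 Properties of the trajectories

In this subsection the traders use the bold rule, with either kind of tremble. Probabilities are conditional on the history up to the start of round $k$. We show that jumps practically cease near $\mathcal E$, and that the chains just constructed are followed with positive probability.

**Proposition 5.** *There is $\gamma>0$ such that, for all large $k$, if $\operatorname{dist}(x^k,\mathcal E)\le\gamma\eta_k$, then the probability of a jump at the end of round $k$ is at most $k^{-2}$.*

**Proof.** Write $\eta=\eta_k$. Let $x^*\in\mathcal E$ be nearest to $x^k$, with prices $p$. Then $R_i(x^*,v)$ is a positive multiple of $p\cdot[z_i(v)-e_i]$.

Consider a window of $n$ consecutive periods, with any past. We show that everybody loses in it with probability at least $c\eta^{dn^2}$. Require all the draws $Y_j$ in the window to be within $\gamma\eta$ of $0$. In a given period, let $W$ be the set of traders who have not yet lost in the window, and suppose $W\ne\emptyset$. The others hold targets within $\gamma\eta$ of $0$.

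Define $v^0$ by $v_j^0=(1-\eta)y_j$ on $W$, where $y_j$ is the current target, and $v_j^0=0$ elsewhere. Under $v^0$ the coalition $W$ receives nothing from outside, so
$$\sum_{j\in W}p\cdot[z_j(v^0)-e_j]\le0.$$
Choose $i\in W$ with $R_i(x^*,v^0)\le0$. Let $g_i\in X_i$ be a strategy that gives away all of $e_i-b_i$. Obtain $v^1$ from $v^0$ by adding $\eta g_i$ to the component of $i$. Then
$$R_i(x^*,v^1)\le-\eta\,\pi_i(x^*)\cdot(e_i-b_i)\le-c_1\eta,$$
where $c_1>0$ depends only on the economy.

Require $V_i$ to be within $\gamma$ of $g_i$, and every other $V_j$ to be within $\gamma$ of $0$. The actual aims are then within $2\gamma\eta$ of $v^1$. Since $R_i$ is Lipschitz, (2) bounds the payoff change of $i$ by
$$\varepsilon_k\big[-c_1\eta+C\gamma\eta+O(k^{-2})\big],$$
with $C$ independent of $\gamma$. This is negative for a small fixed $\gamma$ and large $k$. So $i$ loses and $W$ shrinks. After $n$ periods everybody has lost.

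By (1), these requirements are met with probability at least $c\eta^{dn^2}$. The round contains $\lfloor k/n\rfloor$ disjoint windows, and one success rules out all jumps. The probability of a jump is thus at most $(1-c\eta_k^{dn^2})^{\lfloor k/n\rfloor}$, which is below $k^{-2}$ for large $k$. **QED**

**Proposition 6.** *Let $\mathcal A$ be an open neighborhood of $\mathcal E$. There are $\eta_0,c,D>0$ and an integer $M$ with the following property for all large $k$. Suppose $x^k\notin\mathcal A$, $\eta_k\le\eta_0$ and $1/k\le r\le1$. Then, with probability at least $cr^D$, one of $x^{k+1},\dots,x^{k+M}$ is within $r$ of $\mathcal E$.*

**Proof.** For each $x\notin\mathcal A$, fix a chain from Proposition 4. Its inequalities (M1) and (M2) hold with a margin $\rho=\rho(x)\in(0,1)$, even when the positions and prescribed targets are displaced by up to $2\rho$.

Cover the compact set $X\setminus\mathcal A$ by finitely many of the open balls with center $x$ and radius $\rho(x)$. Let $M$ bound the lengths of their chains. Choose $\eta_0$ so that $\eta_0\operatorname{diam}X$ is smaller than all their radii.

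Let $x^k$ lie in one of these balls. Require that, in each successive round, the first targets lie within $\min(\rho,r/2)$ of those prescribed by its chain. By (1), this has probability at least $cr^{dnM}$.

We check by induction that the positions stay within $2\rho$ of the chain. The aim of a trader who still holds her first target is within $2\rho$ of the prescribed one. By (2), for large $k$, the members of the prescribed coalition win in every period and the others lose in period 1. So exactly the members jump. The small steps of these rounds add at most $CMk^{-2}\le\rho$ to the errors, which completes the induction.

In one of the moves everybody jumps, and this erases the initial error. The final position is therefore within $r/2+CMk^{-2}\le r$ of the end of the chain. **QED**

### 5.4 Convergence results

**Theorem 2.** *Assume (E1) and (E2), and let the traders use the gradual rule. Almost surely, if the allocations $z(x^k)$ converge, their limit is Walrasian. Moreover, $\operatorname{dist}(x^k,\mathcal E)\to0$ almost surely in each of the following cases:*

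*(i) There are two traders.*

*(ii) One vector $p$ is proportional to every $\pi_i(x)$ at every efficient and individually rational profile $x$.*

Case (ii) covers identical homothetic preferences. It also covers utilities that are quasi-linear in the same good and strictly concave in the others.

**Proof.** Let $x$ be a cluster point, fix $i$, and take $x'$ from Theorem 1(ii). Both profiles are efficient and individually rational. By Proposition 3, it is enough to show that $s_i(x)\le0$.

If the allocations converge, then $z(x)=z(x')$, so $s_i(x)=s_i(x')\le0$. In case (i), one of the two profiles weakly dominates the other, and Lemma 2 again gives $z(x)=z(x')$. In case (ii), the bundles $z_i(x)$ and $z_i(x')$ are indifferent and are both supported by $p$. They have the same value, so $s_i(x)$ has the sign of $s_i(x')$. **QED**

We do not claim that the gradual rule converges in other economies. The bold rule needs no such restriction.

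**Theorem 3.** *Assume (E1) and (E2), with any numbers $n\ge2$ of traders and $L\ge2$ of goods. Let the traders use the bold rule from any initial position, and let $\mathcal A$ be an open neighborhood of $\mathcal E$.*

*(i) There is $\eta_0>0$ such that, for every constant tremble $\eta\le\eta_0$, almost surely $x^k\in\mathcal A$ for all large $k$.*

*(ii) With the vanishing tremble, almost surely*
$$\#\{l\le k:x^l\notin\mathcal A\}=O(\sqrt k).$$
*In particular, the fraction of periods in which play lies in $\mathcal A$ tends to one.*

**Proof.** The small steps taken from round $l$ onward have total length at most $C/l$.

(i) Take $\eta_0$ from Proposition 6. Choose $r\in(0,1]$ such that $2r\le\gamma\eta$ and every profile within $2r$ of $\mathcal E$ lies in $\mathcal A$.

Suppose $x^l$ is within $r$ of $\mathcal E$, with $l$ large. Until a jump occurs, the system stays within $2r$ of $\mathcal E$. By Proposition 5, the probability that a jump ever occurs is at most $\sum_{k\ge l}k^{-2}\le1/2$.

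Let $\Gamma$ be the event that $x^k\in\mathcal A$ for all large $k$. By Proposition 6, the probability of $\Gamma$ given the history up to the start of round $k$ is at least $cr^D/2$ whenever $k$ is large and $x^k\notin\mathcal A$. Outside $\Gamma$, this happens infinitely often. But by Lévy's zero-one law, the conditional probability tends to zero almost surely outside $\Gamma$. Hence $\Gamma$ has probability one.

(ii) By Proposition 5 and the Borel–Cantelli lemma, almost surely only finitely many rounds $l$ start within $\gamma\eta_l$ of $\mathcal E$ and end with a jump.

For each $k$ put $r_k=\gamma\eta_k/2$. Let $\tau_k$ be the first round $l\ge\sqrt k$ that starts within $r_k$ of $\mathcal E$. For large $k$ and all $l\le k$,
$$r_k+C/\sqrt k\le\gamma\eta_k\le\gamma\eta_l.$$
So, almost surely for large $k$, no jump occurs in the rounds $l$ with $\tau_k\le l\le k$. All these rounds start within $\gamma\eta_k$ of $\mathcal E$, hence in $\mathcal A$.

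It remains to count the rounds in $[\sqrt k,\tau_k)$ that start outside $\mathcal A$. Apply Proposition 6, with $r=r_k$, at the first of them, then at the first one more than $M$ rounds later, and so on. This is allowed for large $k$, since $r_k\ge1/\sqrt k$ and the tremble vanishes. The probability that there are more than $(M+1)\lceil\sqrt k\rceil$ such rounds is at most
$$(1-c\,r_k^D)^{\sqrt k}.$$
Since $r_k$ is of order $1/\ln k$, these probabilities are summable. By the Borel–Cantelli lemma, almost surely for large $k$, at most $(M+2)\lceil\sqrt k\rceil$ of the first $k$ rounds start outside $\mathcal A$.

Finally, round $l$ has $l+1$ periods, and play in it is within $O(l^{-2})$ of $x^l$. Applying the bound to a smaller neighborhood shows that the first $k$ rounds contain $O(k^{3/2})$ periods with play outside $\mathcal A$, out of at least $k^2/2$. **QED**
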